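# Sharp Thresholds for Approximate Equilibria in Liquidity Events of Convertible Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a startup is sold, each holder of a convertible instrument chooses between repayment and conversion to shares. Van der Meyden showed that the resulting game need not have a pure Nash equilibrium. We determine how severe this failure can be. A pure strategy profile is a $\rho$-equilibrium if no investor can multiply their payout by more than $\rho$ by changing their move. In van der Meyden's general model, without his condition on dilution, the least $\rho$ for which a $\rho$-equilibrium always exists is $1+2\cos(2\pi/7)\approx2.247$. For portfolios mixing Pre-Money and Post-Money SAFEs, with arbitrary Pre-Money caps, it is an explicit constant between $1.480$ and $1.481$. If the Post-Money SAFEs are entitled to at most a fraction $\delta\le1-1/\sqrt2$ of the company, for rational $\delta>0$, it is $1/(1-\delta)$. In each case a $\rho$-equilibrium can be computed in polynomial time for rational $\rho$ at or above the threshold, and deciding existence is NP-complete for every rational $\rho\ge1$ below it.

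## 1 Introduction

A Simple Agreement for Future Equity (SAFE) is a contract used to finance young companies. If the company is sold, the holder may either recover the principal or convert it to shares. Repayments come first, and conversions dilute the shareholders, so the better choice for one holder depends on what the others do.

Van der Meyden [vdM21] modelled this as a game. He proved that a pure Nash equilibrium exists when all contracts are Pre-Money SAFEs, and when all are Post-Money SAFEs. He also gave a polynomial time algorithm for a general class of games, subject to a condition limiting the dilution caused by each instrument. Two examples mark the limits of his existence results: one belongs to the general model, and the other mixes the two types of SAFE.

Each of these examples has a profile at which nobody can gain more than 4% by switching. One might therefore hope that the existence results extend to all games at the cost of a small tolerance, and that the algorithm extends as well. We determine exactly how far such extensions can go. Our results are as follows.

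- Section 3 develops a construction for lower bounds. It shows that deciding the existence of a pure Nash equilibrium is NP-complete when Pre-Money SAFEs are joined by a single Post-Money SAFE with an arbitrarily small share. The same holds if the dilution condition is relaxed by any factor greater than 1.

- Section 4 treats the general model without the dilution condition. We find the least factor that can be guaranteed for each number of investors. It is the golden ratio for two investors and $2$ for four, and it increases to $1+2\cos(2\pi/7)$.

- Section 5 treats mixed portfolios whose Post-Money SAFEs claim at most a fraction $\delta$ of the company. The factor $1/(1-\delta)$ always suffices. It is best possible for rational $\delta$ with $0<\delta\le1-1/\sqrt2\approx0.29$.

- Section 6 contains the main result. Over all mixed portfolios, the least factor is a constant $\mu=1.480\ldots$, defined by an inequality in one variable.

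Each of the three thresholds, $1+2\cos(2\pi/7)$, $1/(1-\delta)$ and $\mu$, also separates polynomial time computation from NP-completeness.

Post-Money SAFEs promise the greater of the repayment and the conversion amount. Our results say that, in any mixed portfolio, every holder can be given that promise to within the factor $\mu$, and that no smaller factor works for all portfolios. The lower bounds use the full range of parameters allowed by the model, including Pre-Money caps far below the corresponding principals. Section 7 discusses this point and related work.

## 2 The Liquidity Event Game

A value $V>0$ is to be distributed. There is a finite set $\mathbf C$ of investors, and investor $i$ has principal $p_i>0$. We write $p(X)=\sum_{i\in X}p_i$, similarly for other indexed quantities, and $X+i$ for $X\cup\{i\}$. A profile is identified with the set $C$ of investors who *convert*. The others *cash out* and are repaid first, pro rata if $V$ is insufficient. Each converting investor then receives a fraction of the remainder. We consider two rules for this fraction.

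**General games** [vdM21, Section 2]. There are parameters $\beta>0$, $\gamma_i>0$ and $\alpha_i\ge0$. With $f(C)=\beta+\alpha(C)$, investor $i\in C$ receives the fraction $p_i/(\gamma_if(C))$. The fractions must sum to less than one:

$$\sum_{i\in C}p_i/\gamma_i<f(C)\qquad\text{for all }C.\tag{1}$$

The algorithm of [vdM21] also requires the *dilution condition*

$$\gamma_i\alpha_i\le p_i\qquad\text{for all }i,\tag{2}$$

which we do not assume.

**Mixed games** [vdM21, Sections 3 and 7]. The investors are partitioned into $\mathbf C_{\rm pre}$ and $\mathbf C_{\rm post}$, the holders of Pre-Money and Post-Money SAFEs. Investor $i$ has a cap $c_i>0$, and we put $a_i=p_i/c_i$. A converting Pre-Money SAFE receives $a_i$ shares for each existing common share. A converting Post-Money SAFE receives the fraction $a_i$ of all shares after conversion, so we require $a(\mathbf C_{\rm post})<1$. Put

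$$f(C)=1+a(C\cap\mathbf C_{\rm pre}),\qquad\lambda(C)=1-a(C\cap\mathbf C_{\rm post}).$$

Then a converting Pre-Money investor receives the fraction $a_i\lambda(C)/f(C)$. To treat both rules together, we set $\gamma_i=c_i$ and $\alpha_i=a_i$ for Pre-Money investors, and $\lambda(C)=1$ in general games.

For $\rho\ge1$, a profile is a *$\rho$-equilibrium* if no investor can obtain more than $\rho$ times their payout by changing their own move. The case $\rho=1$ is pure Nash equilibrium.

Let $S=V-p(\mathbf C)$ be the *surplus*. If $S\le0$, then everyone cashing out is a Nash equilibrium, since a lone converter receives at most $\max(0,S+p_i)\le p_iV/p(\mathbf C)$. We therefore assume $S>0$. Cashouts are then paid in full, and the remainder is $R(C)=S+p(C)$. The *return* of $i\in C$, meaning payout divided by principal, is

$$g_i(C)=\frac{R(C)}{c_i}\ \text{ for Post-Money investors},\qquad g_i(C)=\frac{\lambda(C)R(C)}{\gamma_if(C)}\ \text{ for all others}.$$

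Thus $C$ is a $\rho$-equilibrium exactly when

$$g_i(C)\ge1/\rho\ \text{ for }i\in C,\qquad g_i(C+i)\le\rho\ \text{ for }i\notin C.\tag{3}$$

An investor whose inequality holds is *content*. Otherwise the investor *wants to leave* or *wants to join*, respectively.

We will use the following identity, valid for a Post-Money investor $j\notin C$ and any real $z$:

$$\lambda(C+j)\big(R(C+j)+z\big)-\lambda(C)\big(R(C)+z\big)=a_j\big(\lambda(C)c_j-R(C+j)-z\big).\tag{4}$$

In computational statements, the input is the list of parameters, given as rationals in binary. A class of games has *sharp threshold* $\rho^*$ if both of the following hold.

- Every game in the class has a $\rho^*$-equilibrium. For each rational $\rho\ge\rho^*$, a $\rho$-equilibrium can be computed in polynomial time.
- For each rational $\rho\in[1,\rho^*)$, some game in the class has no $\rho$-equilibrium, and deciding whether one exists is NP-complete.

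Membership in NP is immediate from (3).

## 3 Ladders

Our lower bounds use a sequence of investors, each of whom would dilute all earlier ones almost to nothing.

A *ladder* consists of a surplus $S>0$, a possibly empty set of Post-Money investors, and further investors $1,\dots,n$ called *rungs*. Rung $i$ has a principal $p_i$ and a parameter $t_i\ge p_i$, with $t_i=p_i$ if Post-Money investors are present. All these data are rational. Given an integer $N$, we set

$$\beta=1,\qquad\alpha_i=N^i,\qquad\gamma_i=t_i/N^i.$$

Without Post-Money investors this is a general game, and (1) holds because $p_i/\gamma_i\le\alpha_i$. If $t_i=p_i$ for all $i$, it is a mixed game whose rungs are Pre-Money SAFEs.

As $N\to\infty$, the return of the highest converting rung $i$ tends to $\lambda(C)R(C)/t_i$, and the returns of the other converting rungs tend to $0$. Call the ladder *$\rho$-critical* if there is a set $C_0$ of Post-Money investors with $\lambda(C_0)<\rho$ such that, for these limiting returns:

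- every profile other than $C_0$ violates (3);
- $C_0$ satisfies (3), with equality for rung 1 and strictly for everyone else.

A profile with two converting rungs always violates (3), so we need only examine profiles with at most one.

**Lemma 1.** *Let $\rho\ge1$ be rational, and fix a $\rho$-critical ladder.*

*(a) For large $N$, a small increase in the surplus gives a game with no $\rho$-equilibrium.*

*(b) Deciding the existence of a $\rho$-equilibrium is NP-hard for the games obtained by fixing a large $N$, making a small change to the surplus, and adding investors with $\gamma_k\alpha_k=p_k$. In a mixed game, these are Pre-Money SAFEs.*

*Proof.* Write $\lambda=\lambda(C_0)$, $R=R(C_0)$ and $\theta=\rho\gamma_1/\lambda$. Criticality gives $\lambda(R+p_1)=\rho t_1$, and $\theta\to0$ as $N\to\infty$. If the surplus is increased by $\Delta$, then rung 1 is content at $C_0$ exactly when $\Delta\le\theta$. Taking $\Delta=2\theta$ and $N$ large proves (a), since the finitely many strict violations persist.

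For (b) we reduce from Subset Sum [Kar72]. An instance has positive integers $b_1,\dots,b_q$ and a positive target $b\le\sum_kb_k$. Put $K=1+\sum_kb_k$ and $T=qK+b$. Create $q$ *items* of weights $w_k=K+b_k$ and $q+1$ further items of weight $K$. Some set of items has weight $T$ if and only if the instance has a solution. Also, every set of weight at most $T$ omits an item of weight $K$.

Let $W$ be the total weight, so $W\ge T+K$, and let $\epsilon=1/(NW)$. Item $k$ becomes an investor with $\gamma_k=c$, $\alpha_k=\epsilon w_k$ and $p_k=c\epsilon w_k$, and the surplus becomes $S+\Delta$. Here $c$ and $\Delta$ solve the linear equations

$$\Delta=\theta-(c-\theta)\epsilon T,\qquad\lambda(R+\Delta)=c\big(\rho+(\rho-\lambda)\epsilon(T+K)\big).\tag{5}$$

As $N\to\infty$, we have $\Delta\to0$ and $c\to\lambda R/\rho>0$, uniformly over instances. The items' total $\alpha$ is $1/N$ and their total principal is $c/N$. We can therefore fix $N$, independently of the instance, so that $c>\theta$ and all the strict inequalities of the critical ladder hold whatever the items do.

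In any $\rho$-equilibrium, the original investors must now play $C_0$. Suppose they do, and let $w$ be the weight of the converting items. Rung 1 is content exactly when $\Delta+c\epsilon w\le\theta(1+\epsilon w)$. By (5), this means $w\le T$.

The return of a converting item is

$$\frac{\lambda(R+\Delta+c\epsilon w)}{c(1+\epsilon w)}.$$

By (5) and $\lambda<\rho$, this exceeds $\rho$ exactly when $w<T+K$. So if $w\le T$, all converting items are content, and an omitted item $k$ is content exactly when $w+w_k\ge T+K$. All weights are at least $K$ and some omitted item has weight $K$. Hence the profile is a $\rho$-equilibrium if and only if $w=T$. ∎

A first application shows that the algorithmic results of [vdM21] do not survive small changes to their hypotheses, unless P = NP.

**Theorem 1.** *Let $\delta\in(0,1/2)$ be rational and put $\lambda=1-\delta$. Let $\rho$ be rational with $1\le\rho<\min(1/\lambda,2\lambda)$. In each of the following classes, some game has no $\rho$-equilibrium, and deciding existence is NP-complete:*

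*(a) mixed games with exactly one Post-Money SAFE $j$, which has $a_j=\delta$;*

*(b) general games with $\gamma_i\alpha_i=p_i/\lambda$ for all $i$.*

*Proof.* Take surplus $1-\delta/2$ and one Post-Money investor $j$, with principal $\delta/2$ and cap $1/2$. Its return on converting is at least $2$, so it wants to join whenever it is absent. Let $C_0=\{j\}$, so that $R(C_0)=1$.

Put $\eta=\rho/\lambda-1\in(0,1)$ and $p_i=t_i=i/\eta$. When rung $i$ is the only converting rung and $j$ converts, its limiting return is $\lambda(1+\eta/i)$. This equals $\rho$ for $i=1$ and is smaller for $i>1$. Choose $n\ge2$ so large that it is below $1/\rho$ for $i=n$. When rung $i+1$ joins $C_0+i$, its limiting return is

$$\lambda\,\frac{\eta+2i+1}{i+1}>\lambda(1+\eta)=\rho.$$

The ladder is therefore $\rho$-critical, and Lemma 1 gives (a).

In the games produced, $j$ still always prefers to convert by a factor greater than $\rho$. Delete $j$, keep $V$ unchanged, and replace each remaining $\gamma_i$ by $\gamma_i/\lambda$. This gives a general game with the same returns as when $j$ converts, which proves (b). ∎

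## 4 Approximate Equilibria in the General Game

For $\rho>1$ define

$$M_0=1,\qquad M_{k+1}=1+\frac{M_k}{\rho-1}.$$

Thus $M_k=\sum_{h=0}^k(\rho-1)^{-h}$, which increases with $k$ and, for $k\ge1$, decreases with $\rho$. For $n\ge2$, let $\rho_n$ be the unique $\rho>1$ satisfying $M_{n-1}=\rho^2$. Then

$$\rho_2=\frac{1+\sqrt5}2,\qquad\rho_3\approx1.867,\qquad\rho_4=2.$$

For $\rho>2$ we have $M_k\to(\rho-1)/(\rho-2)$. Hence $\rho_n$ increases to the largest root of $\rho^3-2\rho^2-\rho+1$, which is $\rho_\infty=1+2\cos(2\pi/7)$.

The idea for the upper bound is to let each investor decide using an overestimate of the final remainder. Condition (1) limits the size of the overestimate that is needed.

**Theorem 2.** *For $n\ge2$, every general game with $n$ investors has a $\rho$-equilibrium if and only if $\rho\ge\rho_n$. The class of all general games has sharp threshold $\rho_\infty$.*

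*Proof.* Suppose $\rho\ge\rho_n$, so that $M_{n-1}\le\rho^2$. Number the investors so that $\gamma_1\le\dots\le\gamma_n$, and scan them in this order. Let $Q$ be the set accepted before $i$. Put $B_i=\max(R(Q),M_{n-i}S)$, and accept $i$ if

$$B_i+p_i>\rho\gamma_if(Q+i).$$

Let $C$ be the final set. For rational $\rho$, it is computed in polynomial time.

We claim that $R(Q+i)<M_{n-i+1}S$ whenever $i$ is accepted. By (1) and the ordering,

$$p(Q+i)\le\gamma_i\sum_{k\in Q+i}p_k/\gamma_k<\gamma_if(Q+i)<(B_i+p_i)/\rho.$$

If $B_i=M_{n-i}S$, this gives $p(Q+i)<M_{n-i}S/(\rho-1)$, which is the claim. Otherwise $B_i+p_i=S+p(Q+i)$. Then $p(Q+i)<S/(\rho-1)$, so $R(Q+i)<M_1S\le M_{n-i+1}S$.

Suppose $i$ is rejected. Either nobody is accepted later, so that $C=Q$, or the claim for the last accepted investor gives $R(C)<M_{n-i}S$. In both cases $R(C)\le B_i$. Since $f(C+i)\ge f(Q+i)$, we obtain $g_i(C+i)\le\rho$.

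If $C\neq\emptyset$, let $z$ be its last member. We have $B_z+p_z\le M_{n-1}R(C)\le\rho^2R(C)$, so

$$g_z(C)>\frac{\rho R(C)}{B_z+p_z}\ge\frac1\rho.$$

The other members of $C$ have returns at least as large. Thus $C$ is a $\rho$-equilibrium.

Conversely, let $1<\rho<\rho_n$ be rational. We construct a ladder with $n$ rungs and no Post-Money investors. Put $S=\rho-1$ and $p_1=1$. For $i\le n-2$, choose rationals satisfying

$$1<p_{i+1}<1+\frac{p_i}{\rho-1}.$$

By choosing them near their upper limits, we can bring $S+p_{n-1}$ arbitrarily close to $M_{n-1}S$. So we can arrange that $S+p_{n-1}>\rho^2S$. Put $t_i=p_i$ for $i<n$. Finally, choose a small $p_n>0$ and then $t_n$ with

$$\rho(S+p_n)<t_n<(S+p_{n-1}+p_n)/\rho.$$

With limiting returns, rung $i+1$ wants to join $\{i\}$ for each $i<n$, and rung $n$ wants to leave $\{n\}$. A rung $i<n$ joining the empty profile gets $1+S/p_i\le\rho$, with equality only for $i=1$. Rung $n$ gets less than $1/\rho$. So the ladder is $\rho$-critical with $C_0=\emptyset$.

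Lemma 1(a) gives a game with $n$ investors and no $\rho$-equilibrium, and hence none for any smaller factor. Lemma 1(b) gives NP-hardness for every rational $\rho\in(1,\rho_\infty)$. Theorem 1(b) covers $\rho=1$. ∎

## 5 Special Case: A Small Post-Money Share

We now turn to mixed games. When the Post-Money share is small, it is enough to solve the Pre-Money game first. We use the following result [vdM21, Section 5, Theorem 6]: a game consisting only of Pre-Money SAFEs, with nonnegative surplus, has a pure Nash equilibrium, and one can be found in polynomial time.

**Theorem 3.** *For $0<\delta<1$, every mixed game with $a(\mathbf C_{\rm post})\le\delta$ has a $1/(1-\delta)$-equilibrium. If $\delta\le1-1/\sqrt2$ is rational, this class has sharp threshold $1/(1-\delta)$.*

*Proof.* Let all Post-Money investors cash out, and compute a Nash equilibrium of the remaining game. Then, while some Post-Money investor $j\notin C$ has $R(C+j)>c_j$, add $j$ to $C$. Since $R$ only increases, all Post-Money investors are playing best responses at the end.

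By (4), each step decreases $\lambda(C)(R(C)+p_i)$ for every Pre-Money investor $i$. Those who cash out therefore still play best responses. Those who convert began with return at least $1$, and end with return at least $\lambda(C)\ge1-\delta$.

If $\delta\le1-1/\sqrt2$, then $1/(1-\delta)\le2(1-\delta)$, so Theorem 1(a) supplies the matching lower bound. ∎

## 6 Mixed SAFE Types

For $\rho\ge1.48$ and $x,v>0$, put $r=\rho^2$ and define

$$\kappa(x)=\frac{(r-1)(r-2x)}x,\qquad A(x)=(\rho-1)e^{\rho-x},\qquad H(x,v)=(x-1+v)\Big(1+\frac{A(x)}v\Big).$$

Let $\mu$ be the least $\rho\ge1.48$ such that

$$H(x,\kappa(x))\ge1\qquad\text{for all }x\in[3/4,1].\tag{6}$$

**Theorem 4.** *We have $1.480<\mu<1.481$, and the class of all mixed games has sharp threshold $\mu$.*

The proof occupies the rest of this section. Section 6.1 locates $\mu$, and Section 6.2 gives the lower bound. Sections 6.3 and 6.4 give the upper bound.

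### 6.1 The constant

We record three estimates:

$$\begin{aligned}\kappa(x)&>4(1-x)&&\text{for }0<x\le1,\\A(x)&\ge0.7757(2-x)&&\text{for }0<x\le2,\\A(x)&<1&&\text{for }x\ge3/4\text{ and }\rho\le1.481.\end{aligned}\tag{7}$$

The first follows from $x\kappa(x)\ge1.19(2.19-2x)$, because $4x^2-6.38x+2.6061$ has negative discriminant. The second follows from $0.48e^{0.48}>0.7757$, and the third from $0.481e^{0.731}<0.9992$.

Write $\xi=1-x$. For $0\le\xi<v$, the expression $H=(1-\xi/v)(v+A)$ increases with both $v$ and $A$. Since $\kappa$ and $A$ increase with $\rho$, condition (6) is monotone in $\rho$.

At $\rho=1.48$ and $x=0.98$, we have $\kappa<0.28$ and $A<0.792$, so $H(x,\kappa(x))<0.996$.

At $\rho=1.481$, the inequalities $1/x\ge1+\xi$ and $e^\xi\ge1+\xi$ give

$$\kappa\ge0.2307+2.617\xi,\qquad A\ge0.778(1+\xi).$$

Substituting these lower bounds for $v$ and $A$ gives

$$(v-\xi)(v+A)-v\ge0.002-0.203\xi+5.48\xi^2>0,$$

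again by the discriminant. So (6) holds strictly at $1.481$. By continuity, $\mu$ exists and $1.480<\mu<1.481$.

From now on, Post-Money investors are numbered separately, with principals $\hat p_j$ and caps $\hat c_j$. We write $Y_k$ for the first $k$ of them, and put

$$S_k=S+\hat p_1+\dots+\hat p_k,\qquad\lambda_k=\lambda(Y_k),\qquad x_k=\rho\lambda_k.$$

### 6.2 The lower bound

The construction has many small Post-Money investors and one large one. While the large investor cashes out, the rungs displace one another until the remainder is high enough to attract it. Once all Post-Money investors convert, no rung is content to convert. Without a rung, however, no Post-Money investor is content to convert either.

First let $\rho\in[1.48,\mu)$ be rational. Choose $x\in[3/4,1]$ violating (6), and then $u>\kappa(x)$ with $H(x,u)<1$. Write $A=A(x)$. By (7), $H(x,u)\ge\frac34(u+A)$ and $0.7757\le A<1$. In particular, $u<0.56$.

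Take $S=S_0=\rho-1$ and $m+1$ Post-Money investors, specified by

$$S_j=(\rho-1)e^{j(\rho-x)/m}\quad(j\le m),\qquad S_{m+1}=A/u,\qquad\hat c_j=\rho S_j.$$

Then $S_m=A$ and $x_{m+1}=x_m-1+u$. Also, $x_m=\rho-m(1-e^{-(\rho-x)/m})$ exceeds $x$ and tends to $x$ as $m\to\infty$. Fix $m$ large enough that $0<x_{m+1}(S_{m+1}+1)<1$.

Since $u>\kappa(x)$, we can choose a number $p_n$ with

$$1<(r-1)A/u<p_n<xA/(r-2x).$$

Take rungs $1=p_1<\dots<p_n$ with $t_i=p_i$, spaced so closely that $x(A+p_i+p_{i+1})>rp_{i+1}$ for all $i<n$. This is possible because $xA>(r-2x)p_n$.

Now raise the Post-Money caps slightly and make the data rational, keeping $S$ and $p_1$ fixed. We obtain the following inequalities.

1. $\hat c_j>\rho S_j$ for all $j$, and $\hat c_j<2$ for $j\le m$.
2. $S_j+p_n>\rho\hat c_j$ for all $j$.
3. $S_j+\hat p_{m+1}+1>\rho\hat c_j$ for $j\le m$.
4. $\lambda_m(S_m+p_i+p_{i+1})>\rho p_{i+1}$ for $i<n$.
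5. $0<\lambda_{m+1}(S_{m+1}+1)<1/\rho$.

Before the perturbation, inequality 3 follows from $1/A+1/u>2.7>r$. The others follow directly from the choices above.

Consider a nonempty profile with at most one rung, using limiting returns. If it has no rung, its last Post-Money member wants to leave, by inequality 1. Otherwise let $i$ be its rung.

- If all Post-Money investors convert, rung $i$ wants to leave, by inequality 5.
- If some Post-Money investor is absent and $i=n$, the first absent one wants to join, by inequality 2.
- If some Post-Money investor is absent but investor $m+1$ converts, the first absent one wants to join, by inequality 3.
- In the remaining case, $i<n$ and the converting Post-Money investors form a set $Y\subseteq Y_m$. Apply (4) with $z=p_i+p_{i+1}\ge2$. It shows that $\lambda(Y)(R(Y)+z)$ is smallest at $Y=Y_m$. So rung $i+1$ wants to join, by inequality 4.

At the empty profile, a joining Post-Money investor gets less than $1/\rho$. A joining rung $i$ gets $1+(\rho-1)/p_i$, which equals $\rho$ for $i=1$ and is smaller otherwise. The ladder is therefore $\rho$-critical.

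For rational $\rho\in(1,1.48)$, take the ladder for $1.48$ and lower its surplus to $\rho-1$. All returns decrease, so every investor who wanted to leave still does. Each wish to join used above arose at a profile containing a rung, where the remainder was at least $1.48$. The corresponding return is thus multiplied by at least $\rho/1.48$, and still exceeds $\rho$. The calculation at the empty profile is unchanged, so this ladder is $\rho$-critical too.

Lemma 1 now proves the lower bound for $1<\rho<\mu$, and Theorem 1(a) proves it for $\rho=1$.

### 6.3 Candidate profiles

Fix $\rho\in[\mu,1.481]$. It suffices to prove the upper bound in this range. We will construct a list of profiles and show that one of them is a $\rho$-equilibrium.

Order the Pre-Money investors by nondecreasing cap. For parameters $0<\lambda\le1$ and $B>0$, say that $i$ *passes after* a set $Q$ of other Pre-Money investors if

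$$\lambda(B+p_i)>\rho c_if(Q+i).$$

Let $G(\lambda,B)$ be the set obtained by scanning in order and accepting each investor who passes after those already accepted.

**Lemma 2.** *Let $X=G(\lambda,B)$.*

*(a) Every $i\in X$ satisfies $\rho c_if(X)<\lambda(B+p(X))$. Moreover, $p(X)<\lambda B/(\rho-\lambda)$.*

*(b) For fixed $\lambda$, the principal $p(G(\lambda,B))$ is nondecreasing in $B$.*

*(c) If $p(G(\lambda',B'))\le p(X)$, then no $i\notin X$ passes after $X$ for the parameters $(\lambda',B')$.*

*Proof.* Part (a) is trivial if $X$ is empty. Otherwise it follows from the test passed by the last member $z$, together with $c_zf(X)\ge p(X)$.

For the other parts, we make an observation valid for any fixed parameters. Suppose $i$ fails after $Q$. Let $Z$ be disjoint from $Q$, contain no investor preceding $i$, and have last member $z$. If $z$ passes after $Q\cup(Z\setminus\{z\})$, then

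$$(\rho-\lambda)p_i\ge\lambda B-\rho c_if(Q)\ge\lambda B-\rho c_zf(Q)>\rho c_za(Z)-\lambda p_z\ge(\rho-\lambda)p(Z).$$

Hence $p_i>p(Z)$.

It follows that if two scans produce different sets, the one accepting the first investor on which they disagree has strictly larger principal. This proves (b).

For (c), take $i\notin X$. It suffices to show that $i$ fails, for $(\lambda',B')$, after the members of $X$ preceding it. This is immediate if the two scans agree up to and including $i$. Otherwise their first disagreement is at some $h$, which lies in $X$ by the hypothesis on principals. So $h$ precedes $i$, and $h$ fails for $(\lambda',B')$. If $i$ passed, the observation would give $p_h>p(Z)$ for a set $Z$ containing $h$, a contradiction. ∎

Number the Post-Money investors $1,\dots,s$ by nondecreasing cap, and define

$$\tau_0=0,\qquad\tau_k=\hat c_k/\rho-S_k,\qquad\Phi_k(P)=p\big(G(\lambda_k,S_k+P)\big).$$

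When the converting Post-Money investors are $Y_k$, they are all content as soon as the converting Pre-Money principal reaches $\tau_k$. Let $k_0$ be the largest index with $\tau_{k_0}\le0$.

For $k_0\le k\le m\le s$, call a pair $(k,P)$ *$m$-admissible* if

$$\max(0,\tau_k)\le P\le\Phi_k(P),\qquad P\le\tau_h\quad\text{for }k<h\le m.$$

For example, $(k_0,0)$ is $m$-admissible. Given such a pair, let $X=G(\lambda_k,S_k+P)$, and let $l\le m$ be the largest index with $\tau_l\le p(X)$. Then $l\ge k$. We call $X\cup Y_l$ the *candidate* of the pair. The pair is *terminal* if $\Phi_l(p(X))\le p(X)$.

A pair maximizing $p(X)$ is terminal, since otherwise $(l,p(X))$ would be an $m$-admissible pair with a larger value.

For rational data and rational $\rho$, a terminal pair can be found in polynomial time. Scale the game so that the principals are integers, and start from $(k_0,0)$. If the current pair is not terminal, put $y=\min_{l<h\le m}\tau_h$, or $y=p(\mathbf C_{\rm pre})+1$ if $l=m$.

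- If $\Phi_l(y)\ge y$, move to $(l,y)$. The next value of $l$ is larger, so this happens at most $s$ times.
- Otherwise, $\Phi_l$ maps the integers in $[p(X),y)$ monotonically into themselves. Bisection finds a fixed point $P'$, and $(l,P')$ is terminal.

At the candidate of a terminal pair, the following investors are content.

- Pre-Money investors outside $X$ are content, by Lemma 2(c).
- Members of $Y_l$ are content, because $\tau_l\le p(X)$.
- A Post-Money investor $j$ with $l<j\le m$ is content, because $S_l+\hat p_j+p(X)\le S_j+p(X)<\hat c_j/\rho$.
- If $l=k$, the members of $X$ are content. By Lemma 2(a), their returns exceed $\rho(S_k+p(X))/(S_k+P+p(X))\ge\rho/2\ge1/\rho$.

Only two failures remain possible. A member of $X$ may want to leave when $l>k$, or a Post-Money investor $j>m$ may want to join. We choose $m$ to exclude both.

Call an index $l>k_0$ *fatal* if, for some $l$-admissible pair $(k,P)$ with $k<l$, a member of $X=G(\lambda_k,S_k+P)$ wants to leave $X\cup Y_l$. Let $m\in\{k_0,\dots,s\}$ be the largest index such that none of $k_0+1,\dots,m$ is fatal.

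For this $m$, the first failure cannot occur. If $m=s$, neither can the second. If $m<s$, then $m+1$ is fatal, and it remains to show that this excludes the second failure. An algorithm need not identify this $m$: it can compute a terminal candidate for every $m$ and test each one.

### 6.4 The two failures are incompatible

Suppose $m<s$, and write

$$x=x_m,\qquad A=A(x),\qquad v=\rho S_m/\hat c_{m+1}.$$

Since $\tau_{m+1}>0$, we have $0<v<1$.

For an $m$-admissible pair $(k,P)$ with set $X$, put

$$L_h=S_h+P,\qquad\bar P=\frac{x_kL_k}{r-x_k}.$$

Lemma 2(a) gives $P\le p(X)<\bar P$. Whenever $P\le\tau_h$ with $h\ge1$, we have $\hat c_h\ge\rho L_h$, and therefore

$$x_h\ge x_{h-1}-1+L_{h-1}/L_h.\tag{8}$$

Summing over $k<h\le m$ and using $1-1/y\le\ln y$, we get the first inequality in

$$L_m\ge L_ke^{x_k-x}\ge Ae^{4(\rho-x_k)/5}\,\bar P.\tag{9}$$

For the second, note that $e^y(r-y)/y$ equals $(\rho-1)e^\rho$ at $y=\rho$. On $(0,\rho]$, its logarithmic derivative is $1-r/(y(r-y))\le1-4/r\le-4/5$.

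We first show that the second failure forces $v$ to be large.

**Lemma 3.** *Suppose a Post-Money investor $j>m$ wants to join the candidate of an $m$-admissible pair. Then either*

*(i) $v>\kappa(x)$, or*

*(ii) $0.92<x\le1.1$ and $v>0.29+1.5(1-x)$.*

*Proof.* Since $j>k_0$, we have $S_j<\hat c_j/\rho$. As $j$ wants to join,

$$p(X)>\rho\hat c_j-S_j>(r-1)\hat c_{m+1}/\rho.\tag{10}$$

In particular, $v>(r-1)S_m/p(X)$.

If $k=m$, then $S_m+p(X)\ge L_m>p(X)(r-x)/x$, which gives (i). If $x>1.1$, then $\kappa(x)<0$ and (i) is trivial. So assume $k<m$ and $x\le1.1$. Put

$$t=\rho-x_k\ge0,\qquad b=(r-1)(\rho-1)>0.5713,\qquad E=(r-1)A=be^{\rho-x}.$$

Admissibility gives $L_m\le\hat c_m/\rho\le\hat c_{m+1}/\rho$. Combining this with (9) and (10), we obtain $Ee^{4t/5}<1$. In particular $E<1$, so $x>\rho+\ln b>0.92$.

By (9), $S_m\ge L_m-L_k\ge L_m(1-e^{x-x_k})$. Applying (9) once more gives

$$v>Ee^{4t/5}-be^{9t/5}.$$

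The right side decreases for $t\ge0$, because $4E<9b$. Evaluating it at the larger value of $t$ for which $Ee^{4t/5}=1$, we get

$$v>1-bE^{-9/4}=1-b^{-5/4}e^{9(x-\rho)/4}\ge1-0.684\,e^{9(x-1)/4}.$$

The last function is concave in $x$. It exceeds $0.41$ at $x=0.92$ and $0.14$ at $x=1.1$. This proves (ii). ∎

The next lemma is the only place where the upper bound uses (6).

**Lemma 4.** *If (i) or (ii) holds, then $v\ge4(1-x)$, and for every $u\in[v,1]$,*

$$\psi(u):=(x-1+u)\Big(1+\frac{A(1-u+v)}u\Big)\ge1.$$

*Proof.* **Case $x\le1$.** Put $\xi=1-x$. The bound $v\ge4\xi$ follows from (7) in case (i), and from $\xi<0.08$ in case (ii). Since $v<1$, we have $x>3/4$, and so $A<1$. Hence

$$\psi(u)=(1-A)(u-\xi)+A(1+v)(1-\xi/u)$$

increases with $u$, and $\psi(u)\ge\psi(v)=H(x,v)$. In case (i), this is at least $1$ by (6).

In case (ii), substitute the lower bounds $0.29+1.5\xi$ for $v$ and $0.7757(1+\xi)$ for $A$. This gives

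$$(v-\xi)(v+A)-v\ge0.019-0.308\xi+1.13\xi^2.$$

The right side decreases on $[0,0.08]$ and is positive at $0.08$. So again $H(x,v)\ge1$.

**Case $x>1$.** The bound $v\ge4(1-x)$ is trivial. Put $d=x-1$ and $w=(1+d)v$. We have

$$w+2.381d\ge0.2266.\tag{11}$$

This is immediate in case (ii), or if $d\ge0.0952$. Otherwise (i) gives $w>1.1904(0.1904-2d)$, which implies (11).

Put $y=1-d-u$. If $y\le0$, then $\psi(u)\ge d+u\ge1$. So assume $y>0$. Using $A\ge0.7757(1-d)$ and $(1-d)(1+d/u)=1+dy/u$, we find

$$\psi(u)-1\ge-y+0.7757\Big(1+\frac{dy}u\Big)(y+d+v)\ge y\big(0.7757(1+F)-1\big),$$

where

$$F=\frac vy+d\omega,\qquad\omega=\frac1y+\frac1u-1.$$

It suffices to prove $F\ge0.29$. Note that $v/y\ge w/(1-u)$, because $(1+d)y\le1-u$. There are three possibilities.

- Suppose $u\ge0.22$ and $\omega\ge3.05$. Then $F\ge1.28w+3.05d\ge0.29$, by (11).

- Suppose $\omega<3.05$. Since $\omega\ge4/(1-d)-1$, we have $d<0.0124$, and so $w>0.197$. Since $\omega\ge1/(u(1-u))-1$, we have $u>1/3$. Hence $F\ge1.5w>0.29$.

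- Suppose $u<0.22$. Then $\omega>4.5$ and $v<0.22$, so (11) gives $v\ge0.2266-2.61d$. The tangent to the convex function $v/(1-v)$ at $0.2266$ gives $v/y\ge v/(1-v)\ge0.2929-4.37d$. Hence $F\ge0.2929$. ∎

**Lemma 5.** *If (i) or (ii) holds, then $m+1$ is not fatal.*

*Proof.* Let $(k,P)$ be $(m+1)$-admissible with $k\le m$, and let $X$ be its set. The pair is also $m$-admissible, and (8) holds for $k<h\le m+1$. Define

$$D(y)=x_{m+1}(S_{m+1}+y)-x_k(L_k+y)/r.$$

By Lemma 2(a), each member of $X$ has return at $X\cup Y_{m+1}$ greater than

$$\rho\,\frac{x_{m+1}(S_{m+1}+p(X))}{x_k(L_k+p(X))}.$$

So it suffices to show $D(p(X))\ge0$. Since $D$ is affine and $P\le p(X)<\bar P$, we need only check $D(P)$ and $D(\bar P)$.

Admissibility gives $L_{m+1}\le\hat c_{m+1}/\rho$, and so $S_m\ge vL_{m+1}$. Put $u=L_m/L_{m+1}$, which lies in $[v,1]$.

*The endpoint $\bar P$.* By (8), $x_{m+1}\ge x-1+u>0$. By (9),

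$$S_{m+1}=L_{m+1}-L_m+S_m\ge(1-u+v)L_{m+1}\ge(1-u+v)A\bar P/u.$$

Also $x_k(L_k+\bar P)/r=\bar P$. Hence $D(\bar P)\ge(\psi(u)-1)\bar P\ge0$, by Lemma 4.

*The endpoint $P$.* We must show $x_{m+1}L_{m+1}\ge x_k(L_k+P)/r$. Recall that $P\le L_k$.

If $x\ge1$, then $x_{h-1}\ge1$ for all $k<h\le m+1$, and (8) gives $x_hL_h\ge x_{h-1}L_{h-1}$. Thus $x_{m+1}L_{m+1}\ge x_kL_k\ge x_k(L_k+P)/2$, which is enough.

If $x<1$, then (8) and $1-x\le v/4$ give

$$x_{m+1}L_{m+1}\ge L_m-\tfrac14vL_{m+1}\ge L_m-\tfrac14S_m=\tfrac34L_m+\tfrac14P.$$

By (9), $L_m\ge L_ke^{x_k-1}\ge x_kL_k$. Since $x_k<3/2$, the right side above is at least

$$x_k\big(\tfrac34L_k+\tfrac16P\big)\ge\tfrac{11}{24}x_k(L_k+P).$$

Finally, $11/24>1/r$ because $r>2.19$. ∎

*Completion of the proof of Theorem 4.* Choose $m$ as at the end of Section 6.3, and take the candidate of a terminal $m$-admissible pair. The only investors who might be discontent are Post-Money investors $j>m$. If one were, then $m<s$, and Lemmas 3 and 5 would show that $m+1$ is not fatal. This contradicts the choice of $m$.

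The candidate is therefore a $\rho$-equilibrium, and Section 6.3 finds one in polynomial time when $\rho$ is rational. Together with Sections 6.1 and 6.2, this proves the theorem. ∎

## 7 Related Work and Open Problems

The closest earlier work is [vdM21], from which we take both models and the existence theorem used in Section 5. Its mixed example has two investors, and Section 2 applies the same conversion rules to any number. That paper considers exact equilibria only and proves no hardness results. We know of no earlier bounds for approximate equilibria of these games.

Oren, Schapira and Tennenholtz [OST13] study games in which each player chooses between a fixed payoff and one that depends on who else participates. They prove that deciding the existence of a pure equilibrium is NP-hard. In their games, further participants can only harm a player, and the payoff functions may otherwise be arbitrary. Here a conversion can help or harm other investors, and a few numbers per investor determine the game, so their reduction does not apply.

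Thresholds for approximate pure equilibria have been studied in other settings. Harks et al. [HHK+21] find the exact constant, about $1.1974$, for a class of congestion games with an adversary. Drees et al. [DFRS15] give upper and lower bounds for bandwidth allocation games. Christodoulou et al. [CGG+20] turn non-existence examples for weighted congestion games into NP-completeness results. Lemma 1 follows that general pattern, with a different gadget. Its requirement that no omitted item should still fit resembles the one in common-deadline lazy bureaucrat scheduling [EGS03].

Our ladders use Pre-Money SAFEs whose caps are very small relative to their principals. The model permits this, but such terms would be unusual in practice. The upper bounds hold without any restriction on these caps. It would be useful to know how much they improve when the ratios $p_i/c_i$ are bounded.

Three further questions remain open here. We have not determined the threshold for general games satisfying the dilution condition (2). We have not determined it as a function of the Post-Money share $\delta$ beyond $1-1/\sqrt2$. Finally, our reductions rely on numbers written in binary, and do not settle whether the decision problems are strongly NP-hard.
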